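\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title[Non-convergence of the gradient-push algorithm]
{On the non-convergence of the gradient-push algorithm on directed graphs with small constant stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm minimizes the average of $n$ local costs over a directed graph. If each local cost is $L$-smooth and the average is $\beta$-strongly convex, the algorithm with a small constant stepsize $\alpha$ is known to approach an $O(\alpha)$-neighborhood of the minimizer. We study when this can be improved to convergence of the iterates. Consider a strongly connected graph with self-loops and out-degree weights, which has a one-way edge and in which no two agents have the same in-neighbors. We prove that the iterates converge for all such costs and all small stepsizes if and only if $L/\beta\le n/(n-1)$. Above this threshold there is a single problem on $\R^{12}$, with an exactly quadratic average, on which no agent converges, for every small stepsize and almost every initial point. The oscillation has amplitude of order $\alpha$ and root mean square step of order $\alpha^3$, and neither order can be exceeded. In suitable dimensions the iterates can be made to follow any smooth flow on a sphere, and they can be chaotic. We also find the threshold when in-neighborhoods are repeated, leaving the case of equality undecided.
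\end{abstract}

\maketitle

\section{Introduction}

We study the distributed optimization problem
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the cost $f_i$ is private to agent $i$ and the agents exchange messages along a directed graph. The basic method for this setting is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO}. Starting from $x_i(0)\in\R^d$ and $y_i(0)=1$, it computes
\begin{equation}\label{GP}
\begin{aligned}
w_i(t+1)&=\sum_{j=1}^nW_{ij}x_j(t), & y_i(t+1)&=\sum_{j=1}^nW_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)}, & x_i(t+1)&=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)),
\end{aligned}
\end{equation}
with a column stochastic matrix $W$. The estimate of agent $i$ is $z_i(t)$.

The original analysis \cite{NO} treated decreasing stepsizes and bounded gradients. For a small constant stepsize, Choi, Kim and Yun \cite{CKY} proved that the iterates approach an $O(\alpha)$-neighborhood of the minimizer exponentially fast. A distinctive feature of their theorem is that only the total cost is required to be convex: each $f_i$ is $L$-smooth and $f$ is $\beta$-strongly convex. The theorem does not describe the motion inside the neighborhood.

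Under additional assumptions this motion comes to rest. Choi, Choi and Kim \cite{CCK} showed that \eqref{GP} converges linearly to a fixed point if every $f_i$ is strongly convex, or if every $f_i$ is a convex quadratic and $f$ is strongly convex. For symmetric $W$ and strongly convex local costs, Versini, Mangold and Dieuleveut \cite{VMD} expanded the limit in $\alpha$ and used the expansion to cancel the leading bias. Decentralized gradient descent (DGD) with symmetric weights is gradient descent on a penalized cost \cite{YLY}. From this, Zeng and Yin \cite{ZY} deduced that its steps tend to zero for coercive nonconvex costs, and that it converges under a Kurdyka--\L ojasiewicz condition. The negative results that we know concern other settings. Hong, Zeng, Zhang and Sun \cite{HZZS} obtained divergence for gradients that are not globally Lipschitz. Charles and Rush \cite{CR} found circular motion of federated averaging for certain bounded nonconvex losses.

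This leaves two questions about the setting of \cite{CKY}.

\medskip
\noindent\emph{\textbf{Question 1}: Do the iterates of \eqref{GP} converge to a point once the stepsize is small enough?}

\medskip
\noindent\emph{\textbf{Question 2}: If not, how fast and how complicated can the motion inside the $O(\alpha)$-neighborhood be?}
\medskip

The answer to Question 1 is governed by the sign of an explicit number $\mu$, which depends on $L$, $\beta$ and the graph. If the agents have pairwise different in-neighborhoods, as on a directed cycle, then $\mu<0$ means $L/\beta>n/(n-1)$. For $\mu>0$ the iterates converge. For $\mu<0$, on every graph with at least one one-way edge, we construct $L$-smooth costs on $\R^{12}$ with $f(x)=\frac\beta2|x|^2$ for which no agent converges. The same costs work for every small stepsize and almost every initial point. Thus the neighborhood in \cite{CKY} cannot be replaced by a limit point, even when the total cost is a perfectly conditioned quadratic.

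As for Question 2, we prove that the long-run root mean square step is always $O(\alpha^3)$, and our example attains this order. In particular, the stopping rule $\|z(t+1)-z(t)\|\le\mathrm{tol}$ is eventually met if $\mathrm{tol}\ge C\alpha^3$, while in the example all late steps exceed $c\alpha^3$. Under the same conditions on $\mu$ and the graph, the iterates can be made to follow any prescribed smooth flow on a sphere of radius comparable to $\alpha$, and in dimension $20$ they can be chaotic. Table \ref{tab} compares these statements with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Network & Smooth local costs & Iterates for small $\alpha$\\
\hline
\cite{ZY} (DGD) & symmetric $W$ & coercive & steps tend to $0$\\
\hline
\cite{CKY} & directed & $f$ is SC & reach an $O(\alpha)$-neighborhood\\
\hline
\cite{CCK} & directed & each $f_i$ is SC & converge\\
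\hline
\cite{CCK} & directed & convex quadratic, $f$ is SC & converge\\
\hline
This work & directed & $f$ is SC & mean square step $O(\alpha^6)$\\
\hline
This work & directed & $f$ is SC, $\mu>0$ & converge\\
\hline
This work & a one-way edge & $f$ is SC, $\mu<0$ & may oscillate or be chaotic\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Limit behavior with a constant stepsize. SC stands for strongly convex, and $\mu$ is defined in \eqref{mu}.}\label{tab}
\end{table}

The construction has two ingredients.
\begin{itemize}
\item An embedding theorem. The $O(\alpha)$ disagreement between the agents reveals both the size of $\alpha$ and which agent is evaluating a gradient. We use this to hide a nonconvex problem inside a problem with quadratic average. For every small $\alpha$, the algorithm eventually runs an exact rescaled copy of the hidden problem.
\item A hidden problem whose minimizers form a sphere, along which a one-way edge produces a prescribed drift.
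\end{itemize}
Our estimates use the two-measure scheme of \cite{CKY}. The first-order formula for the disagreement appears in \cite{VMD} for symmetric $W$. The idea of placing arbitrary dynamics on an attracting manifold goes back to Smale's work on competing species \cite{Sm}.

Section \ref{sec-2} collects basic estimates and Section \ref{sec-3} states the results. Sections \ref{sec-4} and \ref{sec-5} prove the convergence theorem and the bound on the steps. The two ingredients are developed in Sections \ref{sec-6} and \ref{sec-7} and combined in Section \ref{sec-8}. The appendix explains the construction informally.

\section{The gradient-push algorithm and basic estimates}\label{sec-2}

As in \cite{CKY}, $G$ is a strongly connected directed graph on $\{1,\dots,n\}$, $n\ge2$, with a self-loop at every vertex. Let $d_j$ be the out-degree of $j$. We put $W_{ij}=1/d_j$ if there is an edge from $j$ to $i$, and $W_{ij}=0$ otherwise. An edge is \emph{one-way} if its reverse is not an edge. Two agents are \emph{twins} if they have the same in-neighbors, that is, the same row of $W$. Let $\pi$ be the positive vector with $W\pi=\pi$ and $\sum_i\pi_i=1$. Twins have equal entries of $\pi$.

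We stack the variables of the agents as the rows of $n\times d$ matrices. For such a matrix $x$, let $\bar x$ be the mean of its rows, $\|x\|$ its Frobenius norm, and $\|x\|_\pi^2=\sum_i|x_i|^2/\pi_i$. For $v\in\R^n$ and $u\in\R^d$, the matrix $v\otimes u$ has rows $v_iu$. We write $F(z)=\sum_if_i(z_i)$.

Set $N=W-\pi1_n^\top$. By \cite[Lemma 1]{XSKK} (see also \cite[Lemma 2.2]{CKY}), there is $\sigma\in(0,1)$ such that $\|Nx\|_\pi\le\sigma\|x\|_\pi$ for all $x$. Hence $y(t)=n\pi+O(\sigma^t)$, and the positive numbers $y_i(t)$ are bounded away from zero. We define
\begin{equation}\label{K}
\sigma_1=\frac{1+\sigma}2,\qquad D=\operatorname{diag}(n\pi),\qquad K=D^{-1}N(I-N)^{-1},
\end{equation}
so that $DK=N+NDK$, $K\pi=0$ and $\pi^\top K=0$.

\begin{lem}\label{lem-K}
\textup{(a)} There is $a\in\R^n$ with $\sum_ia_i=0$ such that $(Ka)_i=(Ka)_j$ exactly when $i$ and $j$ have the same in-neighbors.

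\textup{(b)} If $G$ has no one-way edge, then $K=K^\top$. Otherwise there are $p,q\in\R^n$ with $\sum_ip_i=\sum_iq_i=0$ and $p^\top Kq-q^\top Kp=1$.
\end{lem}
\begin{proof}
(a) Twins have equal rows of $K$. Conversely, suppose that $(Ka)_i=(Ka)_j$ for all $a$ with zero sum. Since $K\pi=0$, rows $i$ and $j$ of $K$ coincide. So do those of $K(I-N)=D^{-1}W-\frac1n1_n1_n^\top$. Then rows $i$ and $j$ of $W$ have the same support. It now suffices to choose $a$ outside finitely many proper subspaces of the zero-sum vectors.

(b) The matrix $K$ is symmetric exactly when $I+DK=(I-N)^{-1}$ is self-adjoint for the inner product $x^\top D^{-1}x'$. This is equivalent to the symmetry of $D^{-1}N$, and hence of $D^{-1}W$. A one-way edge makes $D^{-1}W$ nonsymmetric. If there is none, then $\pi_j$ is proportional to $d_j$, and $D^{-1}W$ is symmetric. Finally, $K-K^\top$ annihilates $\pi$ on both sides. So if it is nonzero, it is nonzero as a bilinear form on the zero-sum vectors.
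\end{proof}

For $t\ge1$, let $g(t)=\nabla F(z(t))$ and $e(t)=w(t)-y(t)\otimes\bar w(t)$. The rows of $e(t)$ sum to zero, and \eqref{GP} becomes
\begin{equation}\label{rec}
\begin{aligned}
z_i(t)&=\bar w(t)+e_i(t)/y_i(t),\\
\bar w(t+1)&=\bar w(t)-\alpha\bar g(t),\\
e(t+1)&=Ne(t)-\alpha Ng(t)+\alpha\,(y(t+1)-n\pi)\otimes\bar g(t).
\end{aligned}
\end{equation}
The next lemma decouples the pairs of inequalities that arise from \eqref{rec}.

\begin{lem}\label{lem-AB}
Let $\gamma,C_0>0$ and $\Gamma=4C_0/(1-\sigma)$, and let $\alpha$ be small in terms of $\gamma,C_0,\sigma$. Suppose that nonnegative numbers satisfy
\[
A^+\le(1-\gamma\alpha)A+C_0\alpha B+\alpha R,\qquad B^+\le\sigma B+C_0\alpha(A+B)+R'.
\]
Then $U=A+\Gamma\alpha B$ and $U^+=A^++\Gamma\alpha B^+$ satisfy
\[
U^+\le(1-\gamma\alpha/2)U+\alpha(R+\Gamma R'),\qquad B^+\le\sigma_1B+C_0\alpha U+R'.
\]
\end{lem}
\begin{proof}
In the bound for $U^+$, the coefficient of $A$ is $1-\gamma\alpha+\Gamma C_0\alpha^2$, and that of $\Gamma\alpha B$ is $\sigma+\frac{1-\sigma}4+C_0\alpha$. For small $\alpha$ both are at most $1-\gamma\alpha/2$, and $\sigma+C_0\alpha\le\sigma_1$.
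\end{proof}

We fix $L\ge\beta>0$ and use the assumptions of \cite{CKY}, with the total cost normalized as the average \eqref{goal}.
\begin{itemize}
\item (F1) Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.
\item (F2) The function $f$ is $\beta$-strongly convex.
\end{itemize}
Let $x_*$ be the minimizer of $f$, and let $g_*=\nabla F(1_n\otimes x_*)$. Positive constants $c,C$ may change from line to line, but never depend on $\alpha$, $t$ or the initial data. Constants $M$ may depend on the costs, on $\alpha$ and on the initial data, but not on time. We use the standard fact that a gradient step of size $\alpha\le1/L$ on a $\gamma$-strongly convex $L$-smooth function is $(1-\gamma\alpha)$-Lipschitz. The following lemma is the theorem of \cite{CKY} in the form that we need.

\begin{lem}\label{lem-bd}
Assume \textup{(F1)} and \textup{(F2)}. There are $\alpha_0,C>0$, depending only on $G,L,\beta$, such that for $\alpha\le\alpha_0$,
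\begin{equation}\label{bd}
\|z(t)-1_n\otimes x_*\|\le C\alpha\|g_*\|+M(1-\beta\alpha/2)^t .
\end{equation}
Moreover, the map $\mathcal T(w)=W(w-\alpha\nabla F(D^{-1}w))$ has a fixed point $w^\circ$, and $z^\circ=D^{-1}w^\circ$ satisfies $\|z^\circ-1_n\otimes x_*\|\le C\alpha\|g_*\|$.
\end{lem}
\begin{proof}
By \eqref{rec}, Lemma \ref{lem-AB} applies to $A_t=|\bar w(t)-x_*|$ and $B_t=\|e(t)\|_\pi$, with $\gamma=\beta$, $R=0$ and $R'=C\alpha\|g_*\|$. Iterating its first conclusion and then its second gives \eqref{bd}. The same inequalities hold for the iteration of $\mathcal T$, which is \eqref{rec} with $y(t)\equiv n\pi$. Thus $\mathcal T$ maps the compact convex set $\{U\le2\Gamma R'/\beta\}$ into itself, and Brouwer's theorem gives $w^\circ$. Applying \eqref{bd} to the constant sequence $w^\circ$ and letting $t\to\infty$ gives the last bound.
\end{proof}

\section{Main results}\label{sec-3}

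Partition the agents into classes $\cC_k$ of twins, and let $n_k=|\cC_k|$. We set
\begin{equation}\label{mu}
\lambda_i=\max\Big\{\frac{n\beta-(n-n_k)L}{n_k},\,-L\Big\}\quad(i\in\cC_k),\qquad \mu=\frac1n\sum_{i=1}^n\lambda_i .
\end{equation}
Equivalently, $\mu=L\big(1-\sum_k\min\{1-\beta/L,\,2n_k/n\}\big)$. If there are no twins, then $\mu$ has the sign of $n\beta-(n-1)L$. Any graph other than the complete one has at least two classes, and so has $\mu<0$ once $L>n\beta$. We begin with the cases in which the iterates converge.

\begin{thm}\label{thm-conv}
Assume \textup{(F1)} and \textup{(F2)}.
\begin{enumerate}
\item[(a)] If $\mu>0$, there is $\alpha_0=\alpha_0(G,L,\beta)>0$ such that, for $\alpha\le\alpha_0$, the sequence $z(t)$ converges geometrically to a limit independent of the initial data.
\item[(b)] For any $\mu$, the same holds if all $f_i$ are $C^2$ near $x_*$, with $\alpha_0$ now depending on the costs.
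\item[(c)] If $\mu=0$ and $G$ has no twins, then $z(t)$ converges for $\alpha\le\alpha_0(G,L,\beta)$.
\end{enumerate}
\end{thm}

In general, only a slow motion can persist.

\begin{thm}\label{thm-step}
Assume \textup{(F1)} and \textup{(F2)}. There are $\alpha_0,C>0$, depending only on $G,L,\beta$, such that for $\alpha\le\alpha_0$ and all $T\ge1$,
\[
\sum_{t=1}^T\|z(t+1)-z(t)\|^2\le C\,\|K-K^\top\|^2\,\|g_*\|^2\,\alpha^6\,T+M,
\]
with $M$ independent of $T$. In particular, the steps are square summable if $G$ has no one-way edge.
\end{thm}

Our main theorem shows that the slow motion can be prescribed.

\begin{thm}\label{thm-main}
Suppose that $G$ has a one-way edge and $\mu<0$. Let $\ell\ge2$, let $X$ be a $C^\infty$ tangent vector field on the unit sphere $S^{\ell-1}\subset\R^\ell$, and let $d=4\ell+4$. Then there are $L$-smooth costs $f_1,\dots,f_n$ on $\R^d$ with $f(x)=\frac\beta2|x|^2$, and constants $\alpha_0,\kappa,C>0$, with the following property.

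For every $\alpha\in(0,\alpha_0]$ there are $\rho\in[\alpha/C,\alpha]$ and a coordinate projection $\Pi:\R^d\to\R^\ell$ such that the estimates
\begin{equation}\label{follow}
\max_i|\Pi z_i(t)-\rho\,\theta(t)|\le C\alpha^2,\qquad
\big|\theta(t+1)-\theta(t)-\kappa\alpha^2X(\theta(t))\big|\le C\alpha^3,
\end{equation}
for $\theta(t)=\Pi\bar w(t)/|\Pi\bar w(t)|$, hold in the following cases.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $x(0)\in\R^{n\times d}$, they hold for all large $t$.
\item[(b)] There are a time $t_0$ and a continuous family of initial data, indexed by $\theta_0\in S^{\ell-1}$ and with $x_1(0)=\dots=x_n(0)$, for which they hold for all $t\ge t_0$, and $|\theta(t)-\theta_0|\le C\alpha$ for $1\le t\le t_0$.
\end{enumerate}
\end{thm}

The choice of a rotation for $X$ answers Question 1. It also shows that the orders $\alpha$ in \eqref{bd} and $\alpha^6$ in Theorem \ref{thm-step} are attained by a persistent oscillation.

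\begin{cor}\label{cor-osc}
Suppose that $G$ has a one-way edge and $\mu<0$. There are costs on $\R^{12}$ satisfying \textup{(F1)} and \textup{(F2)}, and $\alpha_0,c>0$, such that for every $\alpha\le\alpha_0$, almost every $x(0)$ and every agent $i$,
\[
\limsup_{t,t'\to\infty}|z_i(t)-z_i(t')|\ge c\alpha\qquad\text{and}\qquad\liminf_{t\to\infty}\|z(t+1)-z(t)\|\ge c\alpha^3 .
\]
\end{cor}

Together with Theorem \ref{thm-conv} (a) and (c), this immediately gives the exact threshold.

\begin{cor}\label{cor-iff}
Suppose that $G$ has a one-way edge and no twins. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $d$ and all costs satisfying \textup{(F1)} and \textup{(F2)}, the sequence $z(t)$ converges for all sufficiently small $\alpha$ and all initial data.
\item[(ii)] $L/\beta\le n/(n-1)$.
\end{enumerate}
\end{cor}

Another choice of $X$ makes the algorithm reproduce any sequence of coin tosses.

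\begin{cor}\label{cor-chaos}
Suppose that $G$ has a one-way edge and $\mu<0$. There is a field $X$ on $S^3$ for which the costs on $\R^{20}$ given by Theorem \ref{thm-main} have the following property for every small $\alpha$. Let $\varsigma_1,\varsigma_2,\ldots\in\{-1,1\}$ be arbitrary. Then there are initial data for which the fourth coordinate of $\Pi\bar w(t)$ passes from negative to nonnegative infinitely often, and at the time $t_k$ of its $k$-th passage,
\[
\varsigma_k\,(\Pi z_i(t_k))_1\ge\rho/10\qquad\text{for all }i\text{ and }k .
\]
\end{cor}

\begin{rem}\label{rem-smooth}
By Theorem \ref{thm-conv} (b), costs that fail for all small stepsizes cannot all be $C^2$ near $x_*$. However, for any $\alpha_1>0$, Theorem \ref{thm-main} holds for $\alpha\in[\alpha_1,\alpha_0]$ with $C^\infty$ costs and the same constants; see Remark \ref{rem-trunc}. So, under the assumptions of that theorem, no stepsize bound in terms of $G,L,\beta$ guarantees convergence even for $C^\infty$ costs.
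\end{rem}

\begin{rem}
We have not optimized the dimensions or $\alpha_0$. We do not decide convergence when $\mu=0$ and there are twins, or when $\mu<0$ and there is no one-way edge. Theorem \ref{thm-step} applies in both cases.
\end{rem}

\section{Convergence to a point}\label{sec-4}

Following \cite{CCK}, we compare the algorithm with the map $\mathcal T$. Since $w(t)$ is bounded by Lemma \ref{lem-bd},
\begin{equation}\label{pert}
\|w(t+1)-\mathcal T(w(t))\|_\pi\le M\sigma^t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
Take $w^\circ$ and $z^\circ$ from Lemma \ref{lem-bd}, and consider the $L$-smooth function
\[
\Psi(x)=\frac1n\sum_{i=1}^nf_i(z_i^\circ+x).
\]

(a) The sum $\sum_{i\in\cC_k}f_i$ is $n_kL$-smooth and equals $nf-\sum_{i\notin\cC_k}f_i$. Hence $\sum_{i\in\cC_k}(f_i-\frac{\lambda_i}2|\cdot|^2)$ is convex. As $w^\circ$ lies in the range of $W$, the point $z_i^\circ$ is the same for all $i\in\cC_k$. It follows that $\Psi$ is $\mu$-strongly convex.

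Let $\delta=w(t)-w^\circ$, $A=|\bar\delta|$ and $B=\|\delta-n\pi\otimes\bar\delta\|_\pi$. Define $A^+,B^+$ in the same way from $\mathcal T(w(t))-w^\circ$. Row $i$ of $D^{-1}w(t)$ is within $CB$ of $z_i^\circ+\bar\delta$, so
\begin{align*}
A^+&\le\big|\bar\delta-\alpha(\nabla\Psi(\bar\delta)-\nabla\Psi(0))\big|+C\alpha B\le(1-\mu\alpha)A+C\alpha B,\\
B^+&\le\sigma B+C\alpha(A+B).
\end{align*}
The quantity $U_t=A+\Gamma\alpha B$ is a norm of $w(t)-w^\circ$. Lemma \ref{lem-AB} and \eqref{pert} give $U_{t+1}\le(1-\mu\alpha/2)U_t+M\sigma^t$. Therefore $z(t)\to z^\circ$ geometrically.

(b) By Lemma \ref{lem-bd}, for small $\alpha$ and large $t$ the segments from $z_i^\circ$ to $z_i^\circ+\bar\delta$ lie in a ball on which $\nabla^2f_i$ is within $\beta/2$ of $\nabla^2f_i(x_*)$. Then $\nabla^2\Psi\succeq\frac\beta2I$ on the segment from $0$ to $\bar\delta$. The proof of (a) applies with $\beta/2$ in place of $\mu$.

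(c) Now each $f_i$ is convex, and we use the classical argument for averaged maps (see \cite{BC}). Let $\alpha\le n\min_i\pi_i/L$. For any $w$ and any fixed point $w^\circ$, put $\delta=w-w^\circ$ and $x=\delta-\alpha(\nabla F(D^{-1}w)-\nabla F(D^{-1}w^\circ))$. Cocoercivity of $\nabla f_i$ gives $\|x\|_\pi^2\le\|\delta\|_\pi^2-\|\delta-x\|_\pi^2$. The projection $\pi1_n^\top$ is orthogonal for $\|\cdot\|_\pi$. So, with $x^\perp=x-\pi1_n^\top x$,
\[
\|Wx\|_\pi^2\le\|x\|_\pi^2-(1-\sigma^2)\|x^\perp\|_\pi^2,\qquad\|x-Wx\|_\pi\le2\|x^\perp\|_\pi .
\]
Since $Wx=\mathcal T(w)-w^\circ$, these inequalities yield
\[
\|\mathcal T(w)-w^\circ\|_\pi^2\le\|w-w^\circ\|_\pi^2-c\,\|w-\mathcal T(w)\|_\pi^2 .
\]
With \eqref{pert}, this shows that $\|w(t)-w^\circ\|_\pi$ has a limit for every fixed point $w^\circ$, and that $w(t)-\mathcal T(w(t))\to0$. A cluster point of $w(t)$ is therefore a fixed point, and the whole sequence converges to it.
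\end{proof}

\section{An estimate on the length of the steps}\label{sec-5}

We sum the changes of $F(z(t))$ and show that only the antisymmetric part of $K$ can sustain a motion.

\begin{proof}[Proof of Theorem \ref{thm-step}]
For a sequence $u(t)$, write $\Delta u(t)=u(t+1)-u(t)$ and $[u]^2=\sum_{t=1}^T\|u(t)\|^2$. All sums below run over $1\le t\le T$, and all sequences are bounded by Lemma \ref{lem-bd}. The sequence $v(t)=w(t)-n\pi\otimes\bar w(t)$ satisfies
\begin{equation}\label{v}
v(t+1)=N(v(t)-\alpha g(t)),\qquad\|z(t)-1_n\otimes\bar w(t)-D^{-1}v(t)\|\le M\sigma^t .
\end{equation}
Taking differences in the first relation and using $\|\Delta g\|\le L\|\Delta z\|$, we get $[\Delta v]\le C\alpha[\Delta z]+M$. The second relation then gives, for small $\alpha$,
\begin{equation}\label{zw}
[\Delta z]^2\le8n[\Delta\bar w]^2+M .
\end{equation}

Smoothness gives $F(z(t+1))-F(z(t))\le\langle g(t),\Delta z(t)\rangle+\frac L2\|\Delta z(t)\|^2$. Also $\langle g,1_n\otimes\Delta\bar w\rangle=-\frac n\alpha|\Delta\bar w|^2$. Summing over $t$ and using \eqref{v}, we obtain
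\begin{equation}\label{energy}
\frac n\alpha[\Delta\bar w]^2\le J+\frac L2[\Delta z]^2+M,\qquad J=\sum\langle g,D^{-1}\Delta v\rangle .
\end{equation}
By \eqref{v}, $(I-N)v(t+1)=-N(\alpha g(t)+\Delta v(t))$, that is, $D^{-1}v(t+1)=-K(\alpha g(t)+\Delta v(t))$. Summation by parts now gives
\[
J\le\alpha\sum\langle\Delta g,Kg\rangle+\sum\langle\Delta g,K\Delta v\rangle+M .
\]
The second sum is at most $C[\Delta z]^2+M$. In the first, we split $K$ into its symmetric part $K_s$ and its antisymmetric part $K_a$. The identity
\[
\langle\Delta g,K_sg\rangle=\tfrac12\Delta\langle g,K_sg\rangle-\tfrac12\langle\Delta g,K_s\Delta g\rangle
\]
shows that $K_s$ contributes at most $C[\Delta z]^2+M$. The sum $\sum\langle\Delta g,K_ag_*\rangle$ telescopes, so \eqref{bd} gives
\[
\sum\langle\Delta g,K_ag\rangle\le\sum\langle\Delta g,K_a(g-g_*)\rangle+M\le C\alpha\|K_a\|\|g_*\|\sqrt T\,[\Delta z]+M .
\]
We insert these bounds and \eqref{zw} in \eqref{energy}. For small $\alpha$ the terms $C[\Delta z]^2$ are absorbed, and
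\[
[\Delta z]^2\le C\alpha^3\|K_a\|\|g_*\|\sqrt T\,[\Delta z]+M .
\]
Young's inequality gives the stated estimate. The last assertion follows from Lemma \ref{lem-K} (b).
\end{proof}

\section{Embedding a nonconvex problem}\label{sec-6}

From now on we assume $\mu<0$. By \eqref{mu}, there are then at least two classes, $L>\frac{n\beta}{n-1}$, and $\lambda_i<\beta$ for all $i$.

We call $C^\infty$ functions $\varphi_1,\dots,\varphi_n$ on $\R^m$ \emph{admissible} if each $h_i=\varphi_i-\frac\beta2|\cdot|^2$ is bounded and has a bounded gradient, and if for some $\delta>0$,
\begin{equation}\label{adm}
(\lambda_i+\delta)I\preceq\nabla^2\varphi_i\preceq\frac{n\beta}{n-1}I\qquad\text{on }\R^m .
\end{equation}
Their average need not be convex. A \emph{$\varphi$-run from time $t_1$} is a sequence $w(t)\in\R^{n\times m}$, $t\ge t_1$, that satisfies \eqref{rec} for the costs $\varphi_i$, with the same $\alpha$ and $y(t)$.

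\begin{thm}\label{thm-emb}
Let $\mu<0$ and let $\varphi_1,\dots,\varphi_n$ be admissible. There are $L$-smooth functions $f_i$ of $x=(s,u^0,u^1)\in\R^2\times\R^m\times\R^m$ with $f(x)=\frac\beta2|x|^2$, constants $\varepsilon\in(0,1]$, $\alpha_0$, $t_*$, $C$, and a point $c_*\in\R^2$, with the following property. Given $\alpha\in(0,\alpha_0]$, choose the integer $j$ with $2^{-j}\le\alpha<2^{1-j}$, put $\rho=\varepsilon2^{-j}$, and call $u^{j\bmod2}$ the active block.
\begin{enumerate}
\item[(a)] For every $x(0)$, the active block of $w(t)/\rho$ is a $\varphi$-run from some time.
\item[(b)] Let $|u_0|\le1$. Suppose that all agents start at the point with $s=\alpha c_*$, active block $\rho u_0$, and remaining block $0$. Then the active block of $w(t)/\rho$ is a $\varphi$-run from time $t_*$. For $1\le t\le t_*$, the active blocks of $\bar w(t)/\rho$ and $e(t)/\rho$ are within $C\alpha$ of $u_0$ and $0$, respectively.
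\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: positions in the $s$-plane.} Take $a$ from Lemma \ref{lem-K} (a). Let $b_0$ be the mean of the entries of $Ka$, and let $b_i=b_0-(Ka)_i$ for $1\le i\le n$. These $n$ numbers sum to zero, are constant on each class, and differ between classes. Choose $\tau>0$ with $0<\beta+\tau b_i<\frac{n\beta}{n-1}$ for $1\le i\le n$, and set
\[
\Lambda_i=\operatorname{diag}(\beta,\beta+\tau b_i),\quad\nu=\frac\tau{n\beta}\sum_{i=1}^nb_i^2>0,\quad c_i=(b_i,b_i-\nu),\quad c_*=(b_0,b_0-\nu).
\]
A direct computation gives
\begin{equation}\label{ci}
\frac1n\sum_i\Lambda_i=\beta I,\qquad\sum_i\Lambda_ic_i=0,\qquad c_i=c_*-(Ka)_i1_2 .
\end{equation}
The linear function $S(s)=(s^{(1)}-s^{(2)})/\nu$ equals $1$ at every $c_i$. So the segments $I_k=[c_i,2c_i]$, $i\in\cC_k$, are pairwise disjoint and lie in $\{1\le S\le2\}$. Choose $\delta_0>0$ and $C^\infty$ functions $\psi_k:\R^2\to[0,1]$ with pairwise disjoint compact supports in $\{3/4<S<3\}$, such that $\psi_k=1$ on the $\delta_0$-neighborhood of $I_k$. Two consequences will be used. For each $s$ and each parity of $j$, at most one pair $(j,k)$ has $2^js\in\operatorname{supp}\psi_k$. For such a pair, $2^{-j}\le C|s|$.

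\smallskip
\emph{Step 2: the costs.} Define
\[
h_{ik}=h_i\quad(i\in\cC_k),\qquad h_{ik}=-\frac1{n-n_k}\sum_{i'\in\cC_k}h_{i'}\quad(i\notin\cC_k),
\]
so that $\sum_ih_{ik}=0$. For $i\notin\cC_k$,
\[
\beta I+\nabla^2h_{ik}=\frac1{n-n_k}\Big(n\beta I-\sum_{i'\in\cC_k}\nabla^2\varphi_{i'}\Big).
\]
By \eqref{adm} and \eqref{mu}, this matrix has eigenvalues in $[0,L-\delta/n]$. For $i\in\cC_k$, the eigenvalues of $\beta I+\nabla^2h_{ik}$ lie in $[-L+\delta,\frac{n\beta}{n-1}]$. Hence there is $L'<L$ that bounds the operator norms of $\Lambda_i$ and of $\beta I+\psi\nabla^2h_{ik}$ for all $\psi\in[0,1]$.

With $\rho_j=\varepsilon2^{-j}$, set
\begin{equation}\label{fi}
\begin{split}
f_i(s,u^0,u^1)&=\frac12s^\top\Lambda_is+a_i1_2^\top s+\frac\beta2\big(|u^0|^2+|u^1|^2\big)\\
&\quad+\sum_{j\ge0}\sum_k\psi_k(2^js)\,\rho_j^2\,h_{ik}\big(u^{j\bmod2}/\rho_j\big).
\end{split}
\end{equation}
The average of these functions is $\frac\beta2|x|^2$. In Steps 2 and 3 the constants do not depend on $\varepsilon\in(0,1]$. Every partial sum of \eqref{fi} is $C^\infty$. By Step 1, its Hessian is a block diagonal matrix of norm at most $L'$, plus an $ss$-block of norm at most $C\varepsilon^2$ and mixed blocks of norm at most $C\varepsilon$. So the partial sums are $L$-smooth for small $\varepsilon$. The series and its gradient converge uniformly, and hence $f_i$ is $L$-smooth. Moreover,
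\begin{equation}\label{grads}
|\nabla_sf_i-\Lambda_is-a_i1_2|\le C\varepsilon^2|s|\qquad\text{for all }u^0,u^1 .
\end{equation}

\smallskip
\emph{Step 3: motion in the $s$-plane.} Let $s_i(t)$, $\bar s(t)$ and $e^s(t)$ be the $s$-blocks of $z_i(t)$, $\bar w(t)$ and $e(t)$. We consider
\[
A_t=|\bar s(t)-\alpha c_*|,\qquad B_t=\|e^s(t)+\alpha(DKa)\otimes1_2\|_\pi .
\]
From \eqref{rec}, \eqref{ci} and $y(t)=n\pi+O(\sigma^t)$ we get
\begin{equation}\label{si}
\big|s_i(t)-\alpha c_i-(\bar s(t)-\alpha c_*)\big|\le C(B_t+\alpha\sigma^t).
\end{equation}
In particular $|s_i(t)|\le C(A_t+B_t+\alpha)$. By \eqref{ci}, \eqref{grads} and \eqref{si}, the $s$-block of $\bar g(t)$ differs from $\beta(\bar s(t)-\alpha c_*)$ by at most $C(B_t+\alpha\sigma^t)+C\varepsilon^2(A_t+\alpha)$. The $s$-block of $g(t)$ differs from the zero-sum matrix $a\otimes1_2$ by at most $C(A_t+B_t+\alpha)$. Using $DK=N+NDK$ in \eqref{rec}, we obtain for small $\varepsilon$
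\begin{align*}
A_{t+1}&\le(1-\beta\alpha/2)A_t+C\alpha B_t+C\alpha^2(\varepsilon^2+\sigma^t),\\
B_{t+1}&\le\sigma B_t+C\alpha(A_t+B_t)+C\alpha^2 .
\end{align*}
Lemma \ref{lem-AB} yields
\[
U_t\le(1-\beta\alpha/4)^{t-1}U_1+C\alpha(\varepsilon^2+\alpha),\qquad B_{t+1}\le\sigma_1B_t+C\alpha U_t+C\alpha^2 .
\]
Together with \eqref{si}, this shows that for any initial data and all large $t$,
\begin{equation}\label{lock}
|s_i(t)-\alpha c_i|\le C\alpha(\varepsilon^2+\alpha+\sigma_1^t).
\end{equation}
For the data in (b) we have $A_1=0$ and $e(1)=0$, so $B_1\le C\alpha$ and $U_1\le C\alpha^2$. In that case \eqref{lock} holds for all $t\ge1$.

\smallskip
\emph{Step 4: the active block.} With the constant of \eqref{lock}, fix $\varepsilon$, $\alpha_0\le1$ and $t_*$ so that $2C(\varepsilon^2+\alpha_0+\sigma_1^{t_*})<\delta_0$. Suppose that $t\ge t_*$ and that \eqref{lock} holds. Since $1\le2^j\alpha<2$, the point $2^js_i(t)$ is within $\delta_0$ of $I_k$, where $i\in\cC_k$. Thus $\psi_k(2^js_i(t))=1$, and all other cutoffs with the same parity of $j$ vanish at $s_i(t)$. If the active block of $z_i(t)$ is $\rho u$, then that of $\nabla f_i(z_i(t))$ is
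\[
\beta\rho u+\rho\nabla h_i(u)=\rho\nabla\varphi_i(u).
\]
This proves (a) and the first part of (b).

In (b), we have $|s_i(t)|\le C\alpha$ for all $t\ge1$. So every scale $j'$ that contributes to $\nabla f_i(z_i(t))$ satisfies $\rho_{j'}\le C\rho$, and the active block of this gradient has norm at most $C\rho(1+|u|)$. As $t_*$ does not depend on $\alpha$, at most $t_*$ applications of \eqref{rec} give the last assertion.
\end{proof}

\begin{rem}\label{rem-trunc}
If the sum in \eqref{fi} is restricted to $j\le j_1$, the costs are $C^\infty$. The proof is unchanged for $2^{-j_1}\le\alpha\le\alpha_0$, with constants independent of $j_1$, and so are the proofs in Section \ref{sec-8}.
\end{rem}

\section{A nonconvex problem with a prescribed drift}\label{sec-7}

In this section $G$ has a one-way edge, $\mu<0$, and $X$ is as in Theorem \ref{thm-main}. We construct admissible functions of $u=(\xi,\eta)\in\R^\ell\times\R^{\ell+1}$, so that $m=2\ell+1$.

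Choose $\lambda_i'\in(\lambda_i,\beta)$ whose mean $\mu'$ is negative. Let $\omega_0$ be a nonincreasing $C^\infty$ function on $\R$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, with $\omega_0(0)=\beta/(\beta-\mu')$ and $\omega_0'(0)<0$. For a small $\varepsilon_0>0$, put
\[
\omega(r)=\omega_0(\varepsilon_0\log r),\qquad\chi(\xi)=\int_0^{|\xi|}r\,\omega(r)\,dr,\qquad r_0=\exp(-1/\varepsilon_0)<\tfrac14 .
\]
Then $\nabla\chi(\xi)=\omega(|\xi|)\xi$. The eigenvalues $\omega$ and $\omega+r\omega'$ of $\nabla^2\chi$ lie in $[-\varepsilon_0\|\omega_0'\|_\infty,1]$.

Fix $R>\max|X|$. Let $P,Q:\R^\ell\to\R^{\ell+1}$ be $C^\infty$ maps supported in $\{\frac14\le|\xi|\le4\}$ such that, for $\frac12\le|\xi|\le2$ and $\theta=\xi/|\xi|$,
\[
P(\xi)=(\theta,0),\qquad Q(\xi)=\Big(X(\theta),\sqrt{R^2-|X(\theta)|^2}\Big).
\]
With $p,q$ from Lemma \ref{lem-K} (b), set $H_i=p_iP+q_iQ$ and
\begin{equation}\label{phi}
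\varphi_i(\xi,\eta)=\frac\beta2(|\xi|^2+|\eta|^2)-(\beta-\lambda_i')\chi(\xi)+\varepsilon_1\langle\sin\eta,H_i(\xi)\rangle,
\end{equation}
where the sine acts on each coordinate. We fix first $\varepsilon_0$ and then $\varepsilon_1>0$ so small that \eqref{adm} holds. These functions are admissible and have bounded third derivatives. They satisfy
\begin{equation}\label{linear}
\nabla_\xi\varphi_i(\xi,\eta)=\lambda_i'\xi\qquad\text{for }|\xi|\le r_0 .
\end{equation}
Since $\sum_iH_i=0$, their average $\bar\varphi$ has gradient
\begin{equation}\label{hat}
\nabla\bar\varphi(\xi,\eta)=\Big(V(|\xi|)\frac\xi{|\xi|},\ \beta\eta\Big),\qquad V(r)=r\big(\beta-(\beta-\mu')\omega(r)\big).
\end{equation}
The function $V$ is negative on $(0,1)$ and positive on $(1,\infty)$, with $V'(1)>0$ and $V(r)=\beta r$ for large $r$. Hence
\begin{equation}\label{V}
c\le\frac{V(r)}{r-1}\le C\qquad\text{for }r\ge r_0/2,\ r\neq1 .
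\end{equation}

The next lemma is where the one-way edge acts.

\begin{lem}\label{lem-Y}
Let $Y(u)=\frac1n\sum_{i,j}K_{ij}\nabla^2\varphi_i(u)\nabla\varphi_j(u)$ and $\kappa=\varepsilon_1^2/n$. For $|\theta|=1$, the $\xi$-block of $Y(\theta,0)$ is $\kappa X(\theta)$ plus a multiple of $\theta$.
\end{lem}
\begin{proof}
At $(\theta,0)$, the vector $\nabla_\xi\varphi_j$ is a multiple of $\theta$, and $\theta$ is an eigenvector of $\nabla^2_{\xi\xi}\varphi_i$. Also $\nabla_\eta\varphi_j=\varepsilon_1H_j$ and $\nabla^2_{\xi\eta}\varphi_i=\varepsilon_1(H_i')^\top$, where the prime denotes the Jacobian. Up to a multiple of $\theta$, the $\xi$-block of $Y$ is therefore $\kappa$ times
\[
(p^\top Kp)(P')^\top P+(q^\top Kq)(Q')^\top Q+(p^\top Kq)(P')^\top Q+(q^\top Kp)(Q')^\top P .
\]
Near the sphere, $|P|^2$, $|Q|^2$ and $\langle P,Q\rangle$ are constant. So the first two terms vanish, and $(Q')^\top P=-(P')^\top Q$. Finally, $(P')^\top Q=(I-\theta\theta^\top)X(\theta)=X(\theta)$ and $p^\top Kq-q^\top Kp=1$.
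\end{proof}

For a $\varphi$-run, write $z_i(t)=(\xi_i(t),\eta_i(t))$ and $\bar w(t)=(\bar\xi(t),\bar\eta(t))$, and set
\[
r_t=|\bar\xi(t)|,\qquad\theta(t)=\bar\xi(t)/r_t,\qquad E_t=|r_t-1|+|\bar\eta(t)|+\|e(t)\|_\pi .
\]

\begin{prop}\label{prop-drift}
\textup{(a)} There is $C_1$ such that, for small $\alpha$, every $\varphi$-run has one of two properties: $E_t\le C_1\alpha$ for all large $t$, or $\max_i|\xi_i(t)|\le r_0$ for all large $t$.

\textup{(b)} For each $C_2$ there is $C$ such that the following holds for small $\alpha$. If a $\varphi$-run from time $t_1$ has $E_{t_1}\le C_2\alpha$, then for all $t\ge t_1$ we have $E_t\le C\alpha$ and
\begin{equation}\label{drift}
\big|\theta(t+1)-\theta(t)-\kappa\alpha^2X(\theta(t))\big|\le C\alpha^2(\alpha+\sigma^{t-t_1}).
\end{equation}
\end{prop}
\begin{proof}
Since $\nabla\varphi_i(u)-\beta u$ is bounded, Lemma \ref{lem-AB} applies to $A_t=|\bar w(t)|$ and $B_t=\|e(t)\|_\pi$ with $\gamma=\beta$ and forcing terms $R=C$, $R'=C\alpha$. It gives $A_t\le C$ and $B_t\le C\alpha$ for all large $t$, and for all $t\ge t_1$ in case (b). At such times,
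\[
\bar w(t+1)=\bar w(t)-\alpha\nabla\bar\varphi(\bar w(t))+O(\alpha^2).
\]
By \eqref{hat}, this implies
\[
|\bar\eta(t+1)|\le(1-\beta\alpha)|\bar\eta(t)|+C\alpha^2,\qquad r_{t+1}=r_t-\alpha V(r_t)+O(\alpha^2).
\]
If also $r_t\ge r_0/2$, then \eqref{V} gives, for small $\alpha$,
\[
|r_{t+1}-1|\le(1-c\alpha)|r_t-1|+C\alpha^2\qquad\text{and}\qquad r_{t+1}\ge r_0/2 .
\]
So, if $r_t\ge r_0/2$ at one sufficiently large time, then $E_t\le C_1\alpha$ eventually. Otherwise $|\xi_i(t)|\le r_0/2+C\alpha\le r_0$ for all large $t$. This proves (a), and the same inequalities give $E_t\le C\alpha$ in (b).

It remains to prove \eqref{drift}. Put $\zeta_t=\alpha+\sigma^{t-t_1}$, and let $\hat g(t)$ be the matrix with rows $\nabla\varphi_i(\bar w(t))$. Since $E_t\le C\alpha$, the quantities $g(t)-\hat g(t)$, $\hat g(t+1)-\hat g(t)$ and $\bar g(t)$ are all $O(\alpha)$. By \eqref{rec} and $DK=N+NDK$, the sequence $\hat e(t)=e(t)+\alpha DK\hat g(t)$ satisfies
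\[
\hat e(t+1)=N\hat e(t)+O(\alpha^2),\qquad\hat e(t_1)=O(\alpha).
\]
Thus $\hat e(t)=O(\alpha\zeta_t)$, and
\[
z_i(t)=\bar w(t)-\alpha(K\hat g(t))_i+O(\alpha\zeta_t).
\]
We expand $\nabla\varphi_i(z_i(t))$ at $\bar w(t)$ and use $\bar w(t)=(\theta(t),0)+O(\alpha)$ to find
\[
\bar w(t+1)=\bar w(t)-\alpha\nabla\bar\varphi(\bar w(t))+\alpha^2Y(\theta(t),0)+O(\alpha^2\zeta_t).
\]
By \eqref{hat} and Lemma \ref{lem-Y}, there is a scalar $\hat r_t=1+O(\alpha)$ such that
\[
\bar\xi(t+1)=\hat r_t\,\theta(t)+\kappa\alpha^2X(\theta(t))+O(\alpha^2\zeta_t).
\]
As $X(\theta)\perp\theta$, the norm of this vector is $\hat r_t+O(\alpha^2\zeta_t)$. Dividing by the norm gives \eqref{drift}.
\end{proof}

\section{Oscillation and chaos}\label{sec-8}

We apply Theorem \ref{thm-emb} to the functions \eqref{phi}. This gives costs $f_i$ in dimension $d=2+2(2\ell+1)=4\ell+4$ and a radius $\rho\in[\varepsilon\alpha/2,\alpha]$. Let $\Pi$ be the projection onto the $\xi$-coordinates of the active block.

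We first show that the second alternative in Proposition \ref{prop-drift} (a) is exceptional. This is a form of the principle that gradient methods avoid strict saddle points \cite{LSJR}. Our iteration depends on time and need not be invertible, so we give a direct proof with invariant cones.

\begin{lem}\label{lem-null}
Let $\alpha$ be small. For $T\ge1$, let $Z_T$ be the set of initial data $x(0)$ such that
\[
\Pi\nabla f_i(z_i(t))=\lambda_i'\,\Pi z_i(t)\quad\text{and}\quad|\Pi z_i(t)|\le\rho\qquad\text{for all }i\text{ and all }t\ge T .
\]
Then every $Z_T$ has Lebesgue measure zero.
\end{lem}
\begin{proof}
The set $Z_T$ is closed. By Fubini's theorem, it suffices to fix $x^0\in\R^{n\times d}$ and to show that $Z=\{v\in\R^d:x^0+1_n\otimes v\in Z_T\}$ is a null set. Take $v,v'\in Z$. Let $A_t$ be the distance between the two corresponding values of $\bar w(t)$, and $B_t$ the $\pi$-distance between those of $e(t)$. Then $A_1=|v-v'|$ and $B_1=0$. By \eqref{rec},
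\[
A_{t+1}\ge A_t-C\alpha(A_t+B_t),\qquad B_{t+1}\le\sigma B_t+C\alpha(A_t+B_t).
\]
Put $\Gamma=4C/(1-\sigma)$, and let $\alpha$ be so small that $\Gamma\alpha\le1$. Then $1-2C\alpha\ge\sigma_1$. If $B_t\le\Gamma\alpha A_t$, it follows that $A_{t+1}\ge\sigma_1A_t$ and $B_{t+1}\le\sigma_1\Gamma\alpha A_t\le\Gamma\alpha A_{t+1}$. By induction,
\begin{equation}\label{cone}
B_T\le\Gamma\alpha A_T,\qquad A_T\ge\sigma_1^{T-1}|v-v'| .
\end{equation}

Define $A_t',B_t'$ in the same way, using only the coordinates selected by $\Pi$. By the definition of $Z_T$, these sequences are bounded, and for $t\ge T$ they satisfy
\[
A_{t+1}'\ge(1+|\mu'|\alpha)A_t'-C\alpha B_t',\qquad B_{t+1}'\le\sigma B_t'+C\alpha(A_t'+B_t').
\]
Put $\tau=|\mu'|/(2C)$. For small $\alpha$, the inequality $B_t'\le\tau A_t'$ implies $A_{t+1}'\ge(1+|\mu'|\alpha/2)A_t'$ and $B_{t+1}'\le\tau A_{t+1}'$. So $B_T'<\tau A_T'$ would make $A_t'$ unbounded. Hence, for small $\alpha$,
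\[
A_T'\le B_T'/\tau\le\Gamma\alpha A_T/\tau\le A_T/2 .
\]
The other $d-\ell$ coordinates of the two values of $\bar w(T)$ are therefore at distance at least $A_T/2$. By \eqref{cone}, $v\in Z$ is a Lipschitz function of these coordinates. Thus $Z$ is a Lipschitz image of a subset of $\R^{d-\ell}$, and it is null. The restrictions on $\alpha$ did not depend on $T$ or $x^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(a) By Theorem \ref{thm-emb} (a), the active block of $w(t)/\rho$ is eventually a $\varphi$-run. If this run has the second property in Proposition \ref{prop-drift} (a), then \eqref{linear} places $x(0)$ in the null set $\bigcup_TZ_T$. Otherwise Proposition \ref{prop-drift} (b) applies from some time $t_1$. The bounds $E_t\le C\alpha$ and $\rho\le\alpha$ give the first estimate in \eqref{follow}. The second follows from \eqref{drift} as soon as $\sigma^{t-t_1}\le\alpha$.

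(b) Take the initial data of Theorem \ref{thm-emb} (b) with $u_0=(\theta_0,0)$. Uniformly in $\theta_0$, we have $E_{t_*}\le C\alpha$ and $|\theta(t)-\theta_0|\le C\alpha$ for $1\le t\le t_*$. By Proposition \ref{prop-drift} (b), the estimates \eqref{follow} hold from $t_0=t_*+\lceil\log\alpha/\log\sigma\rceil$ on. Between $t_*$ and $t_0$, the point $\theta(t)$ moves by at most $C\alpha^2(t_0-t_*)\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-osc}]
Apply Theorem \ref{thm-main} (a) with $\ell=2$ and $X(\theta)=(-\theta_2,\theta_1)$. For small $\alpha$ and large $t$, the angle of $\theta(t)$ increases at each step by an amount in $[\kappa\alpha^2/2,2\kappa\alpha^2]$. So $\Pi z_i(t)$ comes within $C\alpha^2$ of each of the points $(\pm\rho,0)$ infinitely often. This proves the first bound.

Since $\bar w(t)=\frac1n\sum_iy_i(t)z_i(t)$ is a convex combination of the $z_i(t)$, we have $|\Pi\bar w(t)|\ge\rho/2$. Hence
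\[
|\bar w(t+1)-\bar w(t)|\ge\frac\rho4|\theta(t+1)-\theta(t)|\ge c\alpha^3 .
\]
The second bound follows because $\bar w(t)-\sum_i\pi_iz_i(t)\to0$.
\end{proof}

For the last corollary we use the H\'enon map, whose horseshoe is classical \cite{DN}. The argument below needs only the intermediate value theorem, and so it tolerates the errors in \eqref{follow}. In this proof $\pi$ is the usual constant.

\begin{proof}[Proof of Corollary \ref{cor-chaos}]
On an open subset of $S^3$, use the coordinates
\[
\theta=\frac{(u,v,\cos\vartheta,\sin\vartheta)}{\sqrt{1+u^2+v^2}} .
\]
Let $\chi_1,\chi_2\ge0$ be $C^\infty$ and $2\pi$-periodic, with integral $1$ over a period, and supported modulo $2\pi$ in $(1,2)$ and $(3,4)$, respectively. Consider the field
\[
\dot\vartheta=1,\qquad(\dot u,\dot v)=\frac\pi2\chi_1(\vartheta)\,(-v,u)+\chi_2(\vartheta)\,\big(8(v^2-1),0\big).
\]
Multiplying it by a compactly supported cutoff in $(u,v)$, equal to $1$ on $[-200,200]^2$, gives a field $X$ on $S^3$. An orbit that starts with $(u,v)\in[-3,3]^2$ and $|\vartheta|\le1$ stays in $[-100,100]^2$ until $\vartheta=2\pi+1$. During this time it undergoes a quarter turn and a shear, whose composition is
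\[
\mathcal H(u,v)=\big(8(u^2-1)-v,\ u\big).
\]

Take the initial data of Theorem \ref{thm-main} (b), where $\theta_0$ has coordinates $(\zeta,0,-\frac12)$ and $\zeta\in[-2,2]$. Lift $\vartheta$ to $\R$, and interpolate the coordinates of $\theta(t)$ linearly between integer times. For $t\ge t_0$ and $(u,v)\in[-200,200]^2$, these coordinates follow the Euler scheme of the field with step $\kappa\alpha^2$ and an error $O(\alpha^3)$ per step. In particular $\vartheta$ is strictly increasing. One revolution takes $O(\alpha^{-2})$ steps. By the discrete Gronwall inequality, a revolution that starts in $[-3,3]^2$ stays within $O(\alpha)$ of the exact orbit with the same starting point.

Let $(u_k,v_k)$ be the position at the real time $\tau_k$ when $\vartheta=2\pi(k-1)$. Then $(u_1,v_1)=(\zeta,0)+O(\alpha)$. If the first $k$ positions lie in $[-2,2]^2$, the next one is defined and
\[
(u_{k+1},v_{k+1})=\mathcal H(u_k,v_k)+O(\alpha),
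\]
uniformly in $k$ and $\zeta$. These positions are continuous in $\zeta$, because the iterates are continuous in $\zeta$ and $\vartheta$ is strictly increasing. Let $\alpha$ be so small that all the errors are below $\frac14$.

We construct nested compact intervals $J_k\subset[-2,2]$ such that $u_k$ maps $J_k$ onto $\varsigma_k[\frac12,\frac32]$ and $|v_k|\le2$ on $J_k$. The range of $u_1$ contains $[-\frac32,\frac32]$, so $J_1$ exists. Suppose that $J_k$ is given. On it, $|v_{k+1}|\le\frac32+\frac14$. At a point where $|u_k|=\frac12$ we have $u_{k+1}\le-6+2+\frac14$. At a point where $|u_k|=\frac32$ we have $u_{k+1}\ge10-2-\frac14$. So $u_{k+1}(J_k)\supset[-\frac32,\frac32]$, and $J_{k+1}$ exists.

Choose $\zeta\in\bigcap_kJ_k$. The fourth coordinate of $\theta(t)$ passes from negative to nonnegative exactly at the times $t_k=\lceil\tau_k\rceil$. At time $t_k$, the first coordinate of $\varsigma_k\theta$ is at least $\frac12(1+\frac94+4)^{-1/2}-O(\alpha^2)\ge\frac16$. The first estimate in \eqref{follow} completes the proof.
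\end{proof}

\appendix
\section{The idea behind the construction}

This appendix is informal and is not used in the proofs. Near the minimizer, agent $i$ is displaced from the mean by about $-\alpha(Kg_*)_i$. To first order, the mean therefore performs gradient descent on the shifted cost
\[
x\mapsto\frac1n\sum_if_i\big(x-\alpha(Kg_*)_i\big).
\]
Assumption (F2) controls the sum of the Hessians at a common point, whereas here they are evaluated at different points. Each class of twins may sit where its own curvature is as low as (F1) and (F2) allow. The other costs compensate at that place, but their agents are elsewhere. The curvature of the shifted cost can then come arbitrarily close to $\mu$. When $\mu<0$, the shifted cost can have a whole sphere of minimizers, with radius of order $\alpha$.

Along this sphere the first-order force vanishes, and the next term $Y$ decides the motion. The symmetric part of $K$ contributes a gradient to $Y$, which cannot drive a recurrent motion. The antisymmetric part contributes Lie brackets of the local gradient fields, which can. This part is present exactly when some edge is one-way. The drift has angular speed of order $\alpha^2$ on a sphere with radius of order $\alpha$, which accounts for steps of order $\alpha^3$.

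\end{document}
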